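# Markov Collapse and Prompt Forgetting: A Sharp Iterated-Logarithm Threshold for Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Fang (2026) argue that the last hidden state of a transformer approaches a function of the current token with mean-square error $O(1/t)$, so that generation collapses to a Markov chain and the context is forgotten. We determine how fast the collapse must be for the prompt to disappear, in total variation, from the entire future of the sampled text.

(i) Without positional encodings, the threshold is $(\log\log t)^2/t$. Every Lipschitz transformer that collapses faster forgets its prompt, whatever its depth. A one-layer, four-token transformer that collapses at this rate to i.i.d. uniform text keeps one bit of its prompt forever.

(ii) With bounded positional encodings, the threshold is $(\log\log t)/t$, again with a matching example.

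The parametric rate therefore does imply forgetting, but it can be relaxed only by an iterated logarithm.

## 1 Introduction

A language model can be said to forget its context in two senses.

The first is local: the law of the next token comes to depend on the current token alone. Xu and Fang (2026) derive this from their covariance-readout principle. For $L$ attention layers with Lipschitz residual blocks, and under an equilibrium assumption, their Theorem 5.2 gives
$$\mathbb E\|h_t^{(L)}-F^{(L)}(x_t)\|^2=O(1/t).$$
Their Proposition 5.3 concludes that generation is asymptotically a first-order Markov chain.

The second is global: as $t\to\infty$, no test applied to all the text after position $t$ can tell which prompt was used. The local property does not imply the global one, because the model reads its own output and can keep renewing a vanishing bias. How far can the rate $1/t$ be relaxed while still forcing the prompt to be forgotten?

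We answer this question up to constant factors. The following heuristic explains the answer. Collapse at rate $u^2/t$ leaves room to store a bit as a bias of $u$ standard deviations in the token counts. During one doubling of the context, sampling noise reverses this bias with probability $e^{-\Theta(u^2)}$. There are about $\log t$ doublings up to time $t$, which suggests the threshold $u^2\asymp\log\log t$.

This is correct with positional encodings. Without them, the bit can be erased more cheaply. The network responds in almost the same way to a history and to a time-dilated copy of it, so it can be led through an accelerated replay of its own future. The replay removes the bias at an entropy cost of only $O(u)$. The threshold moves to $u\asymp\log\log t$.

The paper makes three contributions.

1. We prove that collapse at rate $o((\log\log t)^2/t)$ forces every position-free Lipschitz transformer to forget its prompt. No stationarity, ellipticity or differentiability is assumed.
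2. We construct a position-free transformer that collapses at rate $O((\log\log t)^2/t)$ and never forgets. It calibrates its bias against its own sampling noise.
3. We prove both directions at the threshold $(\log\log t)/t$ for transformers with positional encodings.

## 2 Related work

**Long generations.** Blumer et al. (2026) describe the empirical cache of a generating transformer by stochastic approximation (Benaïm, 1999). They prove convergence at high temperature and give an example that does not converge. We ask what information survives when the cache does converge.

Hahn (2020) and Pasten et al. (2025) bound the effect of changing a few tokens. Closest to our question, Xiang (2026) shows that the prompt's effect on the hidden state is $O((\log t)^{L-1}/t)$ along a shared continuation, and notes that this does not control long free generations. Our Lemma 3.3(a) is a variant of that dilution estimate.

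**Urns and reinforced walks.** Linear urns have a transition at feedback slope $1/2$ (Janson, 2004; Baur and Bertoin, 2016). Above it, the first steps affect the scaling limit, and the mean-square rate is polynomially slower than $1/t$. At the critical slope, the rate is $(\log t)/t$ and the scaling limit ignores the first steps. Our examples collapse faster than this critical urn and still remember. We analyse them by the Lyapunov method, as Menshikov and Volkov (2008) do for walks with time-dependent drift.

**Borrowed ideas.** Obtaining absolute continuity from square-summable perturbations goes back to Kakutani (1948); Johansson and Öberg (2003) use it for chains with infinite memory. Summing barrier-crossing probabilities over epochs is familiar from annealing (Hajek, 1988). The Poisson-equation decomposition is standard in stochastic approximation. To our knowledge, the two thresholds, the replay argument and the noise-calibrated example are new.

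## 3 Theoretical Framework

### 3.1 Generation as a cache-driven process

**Notation.** Put $\operatorname{ll}(t):=\log\log(e^et)$ for $t\ge1$. Distributions on the finite vocabulary $V$ are row vectors, and $\mathbf 1_a$ is the point mass at $a$. Constants $C,c>0$ may depend on the model, the prompt and objects declared fixed, but never on positions.

A sequence $(g_j)$ is extended to real $t>0$ by $g_t:=g_{\lceil t\rceil}$. For a function $g$ on $(0,\infty)$, define
$$\mathcal Ag(t):=\int_0^1g(\theta t)\,d\theta,\qquad \mathcal Mg(t):=g(t)+\int_0^1g(\theta t)\,\theta^{-1/4}d\theta .$$
For a nonnegative sequence, the mean of $g_1,\dots,g_{\lceil t\rceil}$ is at most $(I+\mathcal A)g(t)$. The kernel of $\mathcal A^k$ is $\log^{k-1}(1/\theta)/(k-1)!\le C_k\theta^{-1/4}$. Hence
$$(I+\mathcal A)^kg\le C_k\,\mathcal Mg\qquad(g\ge0).\tag{1}$$

**Transformer.** We use the multi-layer architecture of Xu and Fang, with softmax sampling:
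$$h_t^{(0)}=\mathrm{emb}(x_t)+\mathrm{pe}_t\in\mathbb R^d,\qquad h_t^{(\ell)}=\Phi^{(\ell)}\big(h_t^{(\ell-1)},o_t^{(\ell)}\big),\qquad x_{t+1}\sim p_t:=\mathsf S\big(h_t^{(L)}\big).$$
Here $o_t^{(\ell)}$ concatenates finitely many causal softmax heads applied to $(h_j^{(\ell-1)})_{j\le t}$. Each $\Phi^{(\ell)}$ is Lipschitz, and $\mathsf S$ is the softmax of an affine map. The encoding $(\mathrm{pe}_t)$ is any bounded deterministic sequence. The model is *position-free* if $\mathrm{pe}\equiv0$.

For a nonempty prompt $w$, let $\mathbb P_w$ be the law of the infinite text, prompt included.

**Caches.** Let $\nu_t^{(\ell)}:=t^{-1}\sum_{j\le t}\delta_{h_j^{(\ell)}}$. Each head is a ratio of integrals against this measure, so
$$h_t^{(\ell+1)}=G_\ell\big(h_t^{(\ell)},\nu_t^{(\ell)}\big)$$
for a map $G_\ell$ that does not depend on $t$. Choose compact cubes $\mathcal C_\ell$ such that $\mathcal C_0$ contains all inputs and $G_\ell$ sends points and probability measures on $\mathcal C_\ell$ into $\mathcal C_{\ell+1}$. On $\mathcal C_L$, every entry of $\mathsf S$ is at least some $p_{\min}>0$.

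Let $f_\ell(h,h')$ list the vectors $\exp(\langle\Theta_Qh,\Theta_Kh'\rangle/\sqrt{d_k})\,(1,\Theta_Vh')$ over the heads of layer $\ell+1$. For a signed measure $\sigma$ on $\mathcal C_\ell$, set
$$\|\sigma\|_*:=\sup_{h\in\mathcal C_\ell}\Big\|\int f_\ell(h,h')\,\sigma(dh')\Big\|.$$
The function $f_\ell$ is smooth and the attention denominators are bounded below. Therefore $\|\delta_h\|_*\le C$ and
$$\|G_\ell(h,\nu)-G_\ell(h',\nu')\|\le C\big(\|h-h'\|+\|\nu-\nu'\|_*\big),\qquad \|\delta_h-\delta_{h'}\|_*\le C\|h-h'\|.\tag{2}$$

**Collapse and forgetting.** The model *collapses at rate* $o(g)$ from the prompt $w$ if some stochastic matrix $K$ satisfies
$$\mathbb E_w\|p_t-K(x_t,\cdot)\|^2=o(g(t)).$$
Rate $O(g)$ is defined likewise. A bound on $\mathbb E_w\|h_t^{(L)}-F(x_t)\|^2$ implies collapse at the same rate, with $K(a,\cdot)=\mathsf S(F(a))$. Every token has probability at least $p_{\min}$ at each generated position, so collapse at a vanishing rate forces $K\ge p_{\min}$ entrywise.

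The model *forgets its prompt* if, for all prompts $w,w'$, the total variation distance between the laws of $(x_s)_{s\ge t}$ under $\mathbb P_w$ and $\mathbb P_{w'}$ tends to $0$.

It *keeps a bit* if there are a tail event $A$ and prompts $w_n^\pm$ of each large length $n$ such that
$$\mathbb P_{w_n^+}(A)\ge1-C/\log n,\qquad \mathbb P_{w_n^-}(A)\le C/\log n.$$
For these prompts, the total variation distance stays at least $1-2C/\log n$ forever.

### 3.2 The two thresholds

**Theorem 3.1 (Position-free threshold).**

(i) *A position-free transformer that collapses at rate $o((\log\log t)^2/t)$ from some prompt forgets its prompt.*

(ii) *There is a position-free transformer with one layer, one head and four tokens that keeps a bit and satisfies, for every prompt $w$,*
$$\mathbb E_w\|h_t^{(1)}-\mathrm{emb}(x_t)\|^2=O\big((\log\log t)^2/t\big).$$
*Its next-token law converges almost surely to the uniform distribution.*

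**Theorem 3.2 (Threshold with positional encodings).**

(i) *Any transformer that collapses at rate $o((\log\log t)/t)$ from some prompt forgets its prompt.*

(ii) *There is a transformer with one layer, one head, two tokens and a ReLU block that keeps a bit and satisfies $\|h_t^{(1)}-\mathrm{emb}(x_t)\|^2\le18\operatorname{ll}(t)/t$ on every text.*

### 3.3 Forgetting as cheap switching

We use two elementary facts about relative entropy. For distributions $q,p$ on $V$ with $p\ge p_{\min}$, and for any laws $Q,P$ and event $B$,
$$\mathrm{KL}(q\|p)\le\|q-p\|^2/p_{\min},\qquad Q(B)\ge\tfrac12\ \Longrightarrow\ P(B)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}.\tag{3}$$
The second follows from $Q(B)\log(1/P(B))\le\mathrm{KL}(Q\|P)+\log2$.

For words $v,v'\in V^n$, put $D(v,v'):=\sum_{\ell<L}\|\nu_n^{(\ell)}(v)-\nu_n^{(\ell)}(v')\|_*$.

**Lemma 3.3 (Close caches have close futures).** *Let $v,v'\in V^n$ and $D=D(v,v')$.*

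(a) *For every word $z$ of length $t-n\ge1$,*
$$D(vz,v'z)+\|p_t(vz)-p_t(v'z)\|\le C(n/t)^{3/4}D.$$

(b) *The laws of the infinite continuations of $v$ and $v'$ have relative entropy at most $C(nD^2+\mathbf 1\{v_n\ne v'_n\})$.*

*Proof.* The layer-$0$ states agree after position $n$. Suppose the layer-$\ell$ states differ by at most $C(n/j)^{3/4}D$ at every $j>n$. By (2), the layer-$\ell$ caches at time $t$ differ by at most
$$\frac ntD+\frac Ct\sum_{n<j\le t}(n/j)^{3/4}D\le C(n/t)^{3/4}D.$$
By (2) again, the same bound holds for the states of layer $\ell+1$. This proves (a).

For (b), use the chain rule, (3), and $\sum_{t>n}(n/t)^{3/2}\le2n$. The first generated token contributes at most $CD^2$ if $v_n=v'_n$, and at most $C$ otherwise. ∎

Given a tail event $A$, write $m(v):=\mathbb P_v(A)$. Under $\mathbb P_w$, the process $m(x_{\le t})$, $t\ge|w|$, is a martingale that converges almost surely to the indicator of $A$.

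**Lemma 3.4 (Switching criterion).** *Fix a prompt $w$. Suppose that for each tail event $A$ with $0<\mathbb P_w(A)<1$ there is $\eta>0$ with the following property. For every large $n$, there are an integer $T>n$ and a law $Q$ of a word $y\in V^T$ such that*
$$\log(T/n)=O(\operatorname{ll}(n)),\qquad \mathrm{KL}\big(Q\,\|\,\mathbb P_w|_{V^T}\big)=o(\operatorname{ll}(n)),\qquad Q\big(|m(y)-m(y_{\le n})|\ge\eta\big)\ge\tfrac12 .$$
*Then no such $A$ exists, and the model forgets its prompt.*

*Proof.* Suppose $A$ exists. Start from a large $n_1$ and set $n_{i+1}=T(n_i)$. Since $\log n_{i+1}\le\log n_i+C\sqrt{\log n_i}$, we have $\log n_i=O(i^2)$. The entropy at stage $i$ is therefore $o(\log i)$, and (3) gives
$$\mathbb E_w\big(m(x_{\le n_{i+1}})-m(x_{\le n_i})\big)^2\ge\tfrac14\eta^2\,i^{-o(1)}.$$
The left sides sum to at most $1$, because martingale increments are orthogonal. This is a contradiction, so $\mathbb P_w$ is trivial on the tail $\sigma$-field.

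By Lemma 3.3(b), prompts of equal length have the same null tail events. Each $\mathbb P_v$ is a mixture, with positive weights, of the laws $\mathbb P_{vz}$ over words $z$ of any given length. Hence all prompts have the same null tail events, and all the laws $\mathbb P_v$ agree on the tail.

Finally, consider the density of $\mathbb P_v$ with respect to $(\mathbb P_v+\mathbb P_{v'})/2$ on $\sigma(x_s:s\ge t)$. By backward martingale convergence, it tends in $L^1$ to the density on the tail, which is $1$. This is forgetting. ∎

## 4 Position-free collapse and accelerated replay

Throughout this section the model is position-free.

### 4.1 Attention is nearly invariant under time dilation

Fix a distribution $\pi$ on $V$, and let $\mu_t:=t^{-1}\sum_{j\le t}\mathbf 1_{x_j}$. Starting from $H_t^{(0)}=F^{(0)}=\mathrm{emb}$, define for $a\in V$
$$H_t^{(\ell+1)}(a):=G_\ell\big(H_t^{(\ell)}(a),\nu_t^{(\ell)}\big),\qquad F^{(\ell+1)}(a):=G_\ell\big(F^{(\ell)}(a),\nu_\pi^{(\ell)}\big),$$
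where $\nu_\pi^{(\ell)}:=\sum_a\pi_a\delta_{F^{(\ell)}(a)}$. Then $h_t^{(\ell)}=H_t^{(\ell)}(x_t)$. The maps $F^{(\ell)}$ are the finite-vocabulary counterparts of the context-free maps of Xu and Fang. Functions of $a$ carry the maximum norm.

**Lemma 4.1.** *For every text,*
$$\|H_{j+1}^{(\ell)}-H_j^{(\ell)}\|\le C/j,\qquad \|H_t^{(\ell)}-F^{(\ell)}\|+\|\nu_t^{(\ell)}-\nu_\pi^{(\ell)}\|_*\le C\,\mathcal M\big[\|\mu_\cdot-\pi\|\big](t).\tag{4}$$
*The cache term is omitted when $\ell=L$.*

*Proof.* The first bound follows from $\|\nu_{j+1}^{(\ell)}-\nu_j^{(\ell)}\|_*\le C/j$ and (2). For the second, move each atom $H_j^{(\ell)}(x_j)$ to $F^{(\ell)}(x_j)$. This gives
$$\|\nu_t^{(\ell)}-\nu_\pi^{(\ell)}\|_*\le C(I+\mathcal A)\big[\|H_\cdot^{(\ell)}-F^{(\ell)}\|\big](t)+C\|\mu_t-\pi\|.$$
Induct on $\ell$ using (2), and apply (1). ∎

Call a finite or infinite text *$\Lambda$-regular* if, for all $0\le i<j$ up to its length,
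$$\Big\|\sum_{i<k\le j}(\mathbf 1_{x_k}-\pi)\Big\|\le\Lambda\,(j-i)^{1/2}j^{1/30}.$$
For such a text, (4) gives $\|H_t^{(\ell)}-F^{(\ell)}\|\le Ct^{-7/15}$. In the next two lemmas $\Lambda$ is fixed.

**Lemma 4.2 (Averaging).** *Let $x$ be $\Lambda$-regular. Let $g_1,\dots,g_t$ map $V$ into a seminormed space, with $\|g_j\|\le Cj^{-7/15}$ and $\|g_{j+1}-g_j\|\le C/j$. Then*
$$\Big\|\sum_{j\le t}\Big(g_j(x_j)-\sum_a\pi_ag_j(a)\Big)\Big\|\le C't^{2/5}.$$

*Proof.* Cut $\{1,\dots,t\}$ into blocks of length $N=\lceil t^{1/3}\rceil$, numbered from $0$, the last possibly shorter. Block $0$ contributes $O(N)$.

In block $k\ge1$, replace $g_j$ by its value at the start of the block. This costs $O(N/k)$, and so $O(N\log t)$ over all blocks. By regularity, the modified block contributes at most
$$CN^{1/2}t^{1/30}(kN)^{-7/15}\le Ct^{1/15}k^{-1/2}.$$
The sum of these terms over $k\le t/N$ is $O(t^{2/5})$. ∎

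**Lemma 4.3 (Dilation).** *Let $x$ and $y$ be $\Lambda$-regular, with $x$ infinite. Uniformly over $r\ge1$ and $0<t\le|y|$,*
$$\|H_t^{(L)}[y]-H_{rt}^{(L)}[x]\|\le C\,\mathcal M\big[s\mapsto\|\mu_s(y)-\mu_{rs}(x)\|\big](t)+Ct^{-3/5}.$$

*Proof.* Apply Lemma 4.2 to $g_j(a)=\delta_{H_j^{(\ell)}(a)}-\delta_{F^{(\ell)}(a)}$. For either text we obtain, in the seminorm $\|\cdot\|_*$,
$$\nu_t^{(\ell)}=\sum_a(\mu_t(a)-\pi_a)\,\delta_{F^{(\ell)}(a)}+\int_0^1\sum_a\pi_a\,\delta_{H_{\theta t}^{(\ell)}(a)}\,d\theta+O(t^{-3/5}).$$
Passing from integer to real $t$ costs $O(1/\lceil t\rceil)$, which the error term absorbs.

Subtract this identity for $x$ at time $rt$ from the identity for $y$ at time $t$. By (2), the function $E_\ell(t):=\|H_t^{(\ell)}[y]-H_{rt}^{(\ell)}[x]\|$ satisfies $E_0=0$ and
$$E_{\ell+1}(t)\le C(I+\mathcal A)E_\ell(t)+C\|\mu_t(y)-\mu_{rt}(x)\|+Ct^{-3/5}.$$
Now use (1) and $\int_0^1\theta^{-3/5-1/4}d\theta<\infty$. ∎

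### 4.2 Replay erases the stored bias

Suppose the model collapses from $w$ with kernel $K$. Let $\pi$ be the stationary law of $K$, and define the amplitude
$$\mathsf a(t):=\sup_{0<s\le t}\sqrt s\,\|\mu_s-\pi\|_{L^2(\mathbb P_w)}.$$

**Lemma 4.4.** *If the rate is $O(\operatorname{ll}(t)^2/t)$, then $K(a,\cdot)=\mathsf S(F^{(L)}(a))$, and $\mathbb P_w$-almost every text is $\Lambda$-regular for some $\Lambda$. If the rate is $o(\operatorname{ll}(t)^2/t)$, then also $\mathsf a(t)=o(\operatorname{ll}(t))$.*

The next proposition is the main step. It returns every cache to within $O(T^{-1/2})$ of equilibrium, at a cost linear in the amplitude.

**Proposition 4.5 (Accelerated replay).** *Assume the hypothesis of Theorem 3.1(i). Fix $\Lambda$ and an event $\mathcal E$ of positive $\mathbb P_w$-probability that consists of $\Lambda$-regular texts. For large $n$, put*
$$T:=\big\lceil n\,e^{1+\mathsf a(n^2)}\big\rceil,\qquad u:=1+\log(T/n)=o(\operatorname{ll}(n)).$$
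*There is a law $Q$ of a word $y\in V^T$ such that:*

(a) *$y_{\le n}$ has the law of $x_{\le n}$ under $\mathbb P_w(\cdot\mid\mathcal E)$;*

(b) *$\mathrm{KL}(Q\,\|\,\mathbb P_w|_{V^T})\le Cu$;*

(c) *$\mathbb E_Q\sum_{\ell<L}\|\nu_T^{(\ell)}(y)-\nu_\pi^{(\ell)}\|_*\le C/\sqrt T$.*

Appendices A.1 and A.2 contain the proofs of these two statements.

*Proof of Theorem 3.1(i).* Let $A$ be a tail event with $0<\mathbb P_w(A)<1$. By Lemma 4.4, we can choose $\Lambda$ so that the $\Lambda$-regular parts $\mathcal E_1$ of $A$ and $\mathcal E_0$ of $A^c$ both have positive probability. Let $Q_1$ and $Q_0$ be the corresponding laws from Proposition 4.5.

By (c) and Markov's inequality, there is $R$, independent of $n$, such that both laws give mass at least $3/4$ to
$$\mathcal N:=\Big\{v\in V^T:\ \sum_{\ell<L}\|\nu_T^{(\ell)}(v)-\nu_\pi^{(\ell)}\|_*\le R/\sqrt T\Big\}.$$
By Lemma 3.3(b), the continuations of any two words $v,v'\in\mathcal N$ have relative entropy at most $k:=C(4R^2+1)$. Put $\eta:=e^{-2k}/8$. By (3), $m(v)\ge1/2$ implies $m(v')\ge2\eta$. Thus, for each large $n$, one of two cases holds.

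- If $m\ge2\eta$ throughout $\mathcal N$, take $Q=Q_0$. By (a), $m(y_{\le n})\le\eta$ with probability tending to $1$.
- Otherwise $m<1/2$ throughout $\mathcal N$, and we take $Q=Q_1$. By (a), $m(y_{\le n})\ge1-\eta$ with probability tending to $1$.

In both cases $Q(|m(y)-m(y_{\le n})|\ge\eta)\ge1/2$. By (b), Lemma 3.4 applies. ∎

### 4.3 Four tokens suffice to remember

Let $V=\{\pm1\}^2$ and $\gamma=1/640$. Set $\chi(r)=r/\operatorname{ll}(1/r)$ for $0<r\le1$, with $\chi(0)=0$ and $\chi(r)=r$ for $r>1$. Then $0\le\chi(r)\le r$, and $\chi$ is $2$-Lipschitz. Define the globally Lipschitz function
$$g(\alpha,\beta):=\operatorname{sgn}(\alpha)\Big(\tfrac12|\alpha|+\min\{|\alpha|,|\beta|\}-\gamma\,\chi(|\alpha|)\Big).\tag{5}$$
The transformer has $d=3$ and
$$\mathrm{emb}(a,b)=(a,b,0),\qquad \Theta_Q=\Theta_K=0,\qquad \Theta_V=I,\qquad \Phi(h,o)=h+\big(0,0,g(o_1,o_2)\big).$$
The logit of the token $(a,b)$ is $ah_3$.

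Write $x_j=(a_j,b_j)$, and put
$$Z_t:=t^{-1/2}\sum_{j\le t}a_j,\qquad W_t:=t^{-1/2}\sum_{j\le t}b_j.$$
Given the past, $b_{t+1}$ is a fair sign, and $a_{t+1}$ is an independent sign with mean $\tanh g(Z_t/\sqrt t,W_t/\sqrt t)$.

The stored bit is the sign of $Z_t$. The first term of (5) cancels the dilution of $Z_t$. The second uses the fair coins to measure the noise level, and pushes $Z_t$ away from zero by that amount. The third is a weak leak that stops the growth at order $\log\log t$.

*Proof of Theorem 3.1(ii).* If $Z_t\ne0$, then $\alpha=Z_t/\sqrt t$ satisfies $|\alpha|\ge1/t$. Hence $\chi(|\alpha|)\ge|\alpha|/\operatorname{ll}(t)$, and
$$2\sqrt t\,Z_t\tanh g\le\Big(1-\frac{2\gamma}{\operatorname{ll}(t)}\Big)Z_t^2+2|Z_tW_t|\le\Big(1-\frac{\gamma}{\operatorname{ll}(t)}\Big)Z_t^2+\frac{\operatorname{ll}(t)}\gamma W_t^2.$$
We also have $\mathbb E_wW_t^2\to1$ and, after the prompt,
$$(t+1)\,\mathbb E_wZ_{t+1}^2=t\,\mathbb E_wZ_t^2+\mathbb E_w[2\sqrt t\,Z_t\tanh g]+1.$$
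So for large $t$,
$$\mathbb E_wZ_{t+1}^2\le(1-\theta_t)\,\mathbb E_wZ_t^2+\theta_t\,\frac{2\operatorname{ll}(t)^2}{\gamma^2},\qquad\theta_t:=\frac{\gamma}{(t+1)\operatorname{ll}(t)}.$$
Since $\operatorname{ll}$ is increasing, induction gives $\mathbb E_wZ_t^2=O(\operatorname{ll}(t)^2)$. The stated rate follows from
$$\|h_t^{(1)}-\mathrm{emb}(x_t)\|=|g|\le\tfrac32|Z_t|/\sqrt t.$$
The limiting kernel is uniform. By Lemma 4.4 the text is almost surely regular, so $Z_t/\sqrt t\to0$ and $p_t$ converges almost surely.

Take $w_n^\pm=(\pm1,1)^n$ and the tail event $A=\{\liminf_tZ_t\ge1\}$. Appendix A.3 proves
$$\mathbb P_{w_n^+}\big(Z_t\ge1\text{ for all }t\ge n\big)\ge1-C/\log n.\tag{6}$$
The model is symmetric under $a\mapsto-a$, so it keeps a bit. ∎

**Remark 4.6 (ReLU blocks).** With $\gamma=0$, the function (5) is a finite ReLU network, and the proof of (6) is unchanged. The recursion above then shows that $(1+\mathbb E_wZ_t^2)^{1/2}$ grows by at most $C/t$ per step. This gives a position-free ReLU transformer that keeps a bit at rate $O((\log t)^2/t)$.

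## 5 Positional encodings and the lower threshold

Positional encodings break the symmetry behind Lemma 4.3. We can still switch by attaching the future of one sample to the past of another, at a cost quadratic in the amplitude.

Suppose the model collapses from $w$ with kernel $K$. Put
$$\varepsilon_t:=\mathbb P_w(x_{t+1}=\cdot\mid x_{\le t})-K(x_t,\cdot),\qquad u_n:=1+\max_{t\le n}\sqrt t\,\|\varepsilon_t\|_{L^2}.$$

**Lemma 5.1 (Cache concentration).** *Independent samples $v,v'$ of $\mathbb P_w|_{V^n}$ satisfy $\mathbb E\,D(v,v')\le Cu_n/\sqrt n$.*

See Appendix A.4 for the proof.

*Proof of Theorem 3.2(i).* Here $u_n^2=o(\operatorname{ll}(n))$. Let $A$ be a tail event with $0<\mathbb P_w(A)<1$. By martingale convergence and Lemma 5.1, there are $R,c>0$ such that the event
$$m(v)\le\tfrac1{10},\qquad m(v')\ge\tfrac9{10},\qquad D(v,v')\le Ru_n/\sqrt n$$
has probability at least $c$ for all large $n$. Condition $(v,v')$ on this event.

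Put $T=\lceil n\log n\rceil$. Generate $z\in V^{T-n}$ from the prompt $v'$, and let $Q$ be the law of $y=vz$. The chain rule, convexity and Lemma 3.3(b) give
$$\mathrm{KL}(Q\,\|\,\mathbb P_w|_{V^T})\le\log(1/c)+C(R^2u_n^2+1)=o(\operatorname{ll}(n)).$$

By Lemma 3.3(a), $T\,D(vz,v'z)^2\le CR^2u_n^2/\sqrt{\log n}\to0$. The two words end in the same token. Lemma 3.3(b) and Pinsker's inequality therefore give $|m(vz)-m(v'z)|\to0$ uniformly.

Since $\mathbb E\,m(v'z)\ge9/10$, we have $m(v'z)\ge4/5$ with probability at least $1/2$. On that event, $m(y)-m(y_{\le n})\ge1/2$ for large $n$. Lemma 3.4 completes the proof. ∎

*Proof of Theorem 3.2(ii).* Take $V=\{\pm1\}$, $\mathrm{emb}(a)=(a,0,0)$, and $\mathrm{pe}_t=(0,\rho_t,0)$ with $\rho_t=3\sqrt{\operatorname{ll}(t)/t}$. Use the head and the logits of Section 4.3, with the ReLU block
$$\Phi(h,o)=h+\big(0,0,\max\{-h_2,\min\{o_1,h_2\}\}\big).$$
Then $\|h_t^{(1)}-\mathrm{emb}(x_t)\|^2\le2\rho_t^2$ on every text. Appendix A.3 proves (6) for this model too, with $w_n^\pm=(\pm1)^n$. By symmetry, the model keeps a bit. ∎

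## 6 Conclusion

The rate of Markov collapse determines whether forgetting is guaranteed. The parametric rate of Xu and Fang erases the prompt from the whole distant future of the text. Their almost-sure Markov closure alone does not, even when the limiting chain is i.i.d. The guarantee ends at $(\log\log t)^2/t$ in their position-free architecture, and at $(\log\log t)/t$ once positions are encoded.

**Scope and limitations.** We treat a finite vocabulary, a fixed positive temperature, exact arithmetic and an unbounded context. Collapse is our hypothesis, and we do not claim that trained models satisfy it. The forgetting theorems give no speed of forgetting. The position-free threshold is sharp over Lipschitz blocks, the class used by Xu and Fang. For finite ReLU blocks, our results place it between $(\log\log t)^2/t$ and $(\log t)^2/t$.

## References

- E. Baur and J. Bertoin (2016). Elephant random walks and their connection to Pólya-type urns. arXiv:1608.01305.
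- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian and A. Tomkins (2026). Asymptotic behavior of transformers. arXiv:2610.19358.
- M. Hahn (2020). Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- B. Hajek (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* 13.
- S. Janson (2004). Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.* 110.
- A. Johansson and A. Öberg (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.* 10.
- S. Kakutani (1948). On equivalence of infinite product measures. *Ann. of Math.* 49.
- M. Menshikov and S. Volkov (2008). Urn-related random walk with drift $\rho x^\alpha/t^\beta$. *Electron. J. Probab.* 13.
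- H. Pasten, F. Urrutia, H. Jimenez, C. B. Calderon, C. Rojas and A. Kozachinskiy (2025). Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.
- S. Xiang (2026). A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133.
- H. Xu and G. Fang (2026). Self-attention as a covariance readout: A unified view of in-context learning and repetition. arXiv:2605.10466.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.4

Let $\Pi$ be the matrix with all rows equal to $\pi$. Put $\Gamma:=\sum_{k\ge0}(K^k-\Pi)$, so that $(I-K)\Gamma=I-\Pi$.

Consider any adapted text in which $x_{k+1}$ has conditional law $K(x_k,\cdot)+\varepsilon_k$. Define a martingale with bounded increments by $M_1=0$ and
$$M_{k+1}-M_k=\big(\mathbf 1_{x_{k+1}}-K(x_k,\cdot)-\varepsilon_k\big)\Gamma.$$
Then $\mathbf 1_{x_k}-\pi=(\mathbf 1_{x_k}-\mathbf 1_{x_{k+1}})\Gamma+M_{k+1}-M_k+\varepsilon_k\Gamma$. Summing gives, for $1\le i<j$,
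$$\sum_{i<k\le j}(\mathbf 1_{x_k}-\pi)=M_j-M_i+\sum_{i\le k<j}\varepsilon_k\Gamma+O(1).\tag{7}$$
The Azuma–Hoeffding inequality gives
$$\mathbb P\big(\|M_j-M_i\|>(j-i)^{1/2}j^{1/30}\big)\le C\exp(-cj^{1/15}).\tag{8}$$

Now work under $\mathbb P_w$. By Borel–Cantelli, only finitely many of the events in (8) occur. The random variable $\Xi:=\sum_kk^{-1/15}\|\varepsilon_k\|^2$ has finite mean, and Cauchy–Schwarz gives
$$\sum_{i\le k<j}\|\varepsilon_k\|\le\Xi^{1/2}(j-i)^{1/2}j^{1/30}.$$
Together with (7), this proves almost-sure regularity.

Equation (7) also gives
$$\|\mu_t-\pi\|_{L^2}\le Ct^{-1/2}+\frac Ct\sum_{k<t}\|\varepsilon_k\|_{L^2}.$$
Thus $\mathsf a(t)$ is $O(\operatorname{ll}(t))$ or $o(\operatorname{ll}(t))$, according to the hypothesis. By (4) and Minkowski's inequality,
$$\|H_s^{(L)}-F^{(L)}\|_{L^2}\le C\,\mathsf a(t)/\sqrt s\qquad(0<s\le t).\tag{9}$$
Hence both $p_t-\mathsf S(F^{(L)}(x_t))$ and $p_t-K(x_t,\cdot)$ tend to $0$ in $L^2$. Since $\mathbb P_w(x_t=a)\ge p_{\min}$ for $t>|w|$, the two kernels coincide. ∎

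### A.2 Proof of Proposition 4.5

**Setup.** Draw an infinite reference text $x$ from $\mathbb P_w(\cdot\mid\mathcal E)$. From now on, $L^2$ norms refer to the joint law of $x$ and the word $y$ constructed below. Conditioning on $\mathcal E$ multiplies the earlier $L^2$ bounds by at most a constant. Define
$$\Delta_s(a):=\mathsf S\big(H_s^{(L)}[x](a)\big)-K(a,\cdot),\qquad \bar\Delta_s:=\sum_a\pi_a\Delta_s(a),\qquad \psi(s):=\frac1s\int_0^s\bar\Delta_v\,dv.$$
The entries of each of these vectors sum to zero, and $s\psi'(s)=\bar\Delta_s-\psi(s)$ almost everywhere. Regularity and (9) give
$$\|\Delta_s\|+\|\psi(s)\|\le Cs^{-7/15},\qquad \|\Delta_s\|_{L^2}+\|\psi(s)\|_{L^2}\le\frac{Cu}{\sqrt s}\qquad(0<s\le n^2).\tag{10}$$

Under $\mathbb P_w$, identity (7) holds with $\varepsilon_k=\Delta_k(x_k)$ for $k\ge|w|$. On $\mathcal E$, Lemma 4.2 therefore gives $s(\mu_s(x)-\pi)=M_s+s\psi(s)\Gamma+O(s^{2/5})$ for integers $s$. Hence
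$$\|\mu_s(x)-\pi-\psi(s)\Gamma\|_{L^2}\le C/\sqrt s\qquad(s>0).\tag{11}$$
Rounding a real $s\ge1$ costs $O(1/s)$, and the case $s<1$ is trivial. Note that (11) contains no factor $u$.

**Step 1: The accelerated clock.** For $0<t\le T$, set
$$\lambda(t):=\min\Big\{1,\frac{1+\log(T/t)}u\Big\},\qquad\tau(t):=\frac t{\lambda(t)^2}.$$
Then $\tau(t)=t$ for $t\le n$, and $\tau(T)=u^2T\le n^2$ for large $n$. Moreover,
$$0\le\lambda(s)-\lambda(t)\le\frac{\log(t/s)}u\quad(s\le t),\qquad \frac{t\tau'(t)}{\tau(t)}=1+\frac2{u\lambda(t)}\le3\quad(n<t<T).\tag{12}$$
By (4), $\|\Delta_{s'}-\Delta_s\|\le C(\log(s'/s)+1/s)$ whenever $s\le s'$. Consequently,
$$\|\Delta_{\tau(s)}-\Delta_{\tau(t)}\|\le C/t\qquad(1\le t\le s\le t+1\le T).\tag{13}$$

**Step 2: The replay law.** For integers $n\le t<T$, define the correction
$$c_t:=(t+1)\,\psi(\tau(t+1))-t\,\psi(\tau(t))-\bar\Delta_{\tau(t)}.$$
Differentiating $s\mapsto s\psi(\tau(s))$ and using (12) and (13), we get
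$$c_t=\int_t^{t+1}\frac2{u\lambda(s)}\big(\bar\Delta_{\tau(s)}-\psi(\tau(s))\big)\,ds+O(1/t).$$
We have $u\lambda(s)\ge1$, $\tau(s)\ge s$, and $u/\sqrt{\tau(s)}=u\lambda(s)/\sqrt s$. So (10) yields
$$\|c_t\|\le Ct^{-7/15},\qquad\|c_t\|_{L^2}\le C/\sqrt t.\tag{14}$$

Set $y_{\le n}=x_{\le n}$. For $n\le t<T$, given all of $x$ and $y_{\le t}$, draw $y_{t+1}$ from
$$q_t:=\mathsf S\big(H_{\tau(t)}^{(L)}[x](y_t)\big)+c_t=K(y_t,\cdot)+\Delta_{\tau(t)}(y_t)+c_t.$$
The entries of $c_t$ sum to zero, so (14) shows that $q_t$ is a probability vector for large $n$. Let $Q$ be the law of $y$. Property (a) holds by construction.

**Step 3: The replay follows the reference.** Condition on $x$. Apply (7) to $y$ on $[n,T]$, with $\varepsilon_k=\Delta_{\tau(k)}(y_k)+c_k$, and call the resulting martingale $M'$. Let $\mathcal G$ be the event that
$$\|M'_j-M'_i\|\le(j-i)^{1/2}j^{1/30}\qquad\text{for all }n\le i<j\le T.$$
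By (8), $\mathcal G^c$ has probability at most $n^{-2}\le1/T$ for large $n$. It therefore contributes $O(T^{-1/2})$ to the $L^2$ norm of any bounded quantity.

By (10) and (14), $\|\varepsilon_k\|\le Ck^{-7/15}$. Also $\sum_{i\le k<j}k^{-7/15}\le2(j-i)^{1/2}j^{1/30}$. Splitting intervals at $n$ shows that on $\mathcal G$ the word $y$ is $\Lambda'$-regular, for some $\Lambda'\ge\Lambda$ independent of $n$.

By (10) and (13), Lemma 4.2 applies on $\mathcal G$ to the text $y$ with $g_k=\Delta_{\tau(k)}$. The definition of $c_k$ then makes the sum telescope:
$$\sum_{n\le k<t}\varepsilon_k=\sum_{n\le k<t}\big(\bar\Delta_{\tau(k)}+c_k\big)+O(t^{2/5})=t\psi(\tau(t))-n\psi(n)+O(t^{2/5}).$$
Thus, on $\mathcal G$ and for integers $n\le t\le T$,
$$t\big(\mu_t(y)-\pi-\psi(\tau(t))\Gamma\big)=n\big(\mu_n(x)-\pi-\psi(n)\Gamma\big)+M'_t-M'_n+O(t^{2/5}).$$
Together with (11), this proves
$$\|\mu_t(y)-\pi-\psi(\tau(t))\Gamma\|_{L^2}\le C/\sqrt t\qquad(0<t\le T).\tag{15}$$
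For $t\le n$, this is (11) itself. For noninteger $t>n$, rounding costs $O(1/t)$ by (12).

**Step 4: The entropy cost.** Fix an integer $t\in[n,T)$, and put $r=\lambda(t)^{-2}$, so that $rt=\tau(t)$. For $0<s\le t$, we have $\tau(s)\le rs\le n^2$. By (10) and (12),
$$\|\psi(rs)-\psi(\tau(s))\|_{L^2}\le Cu\int_{\tau(s)}^{rs}v^{-3/2}dv=\frac{2Cu\,(\lambda(s)-\lambda(t))}{\sqrt s}\le\frac{2C\log(t/s)}{\sqrt s}.$$
The factor $u$ has cancelled. Combining this with (11) at time $rs$ and (15) at time $s$ gives
$$\|\mu_s(y)-\mu_{rs}(x)\|_{L^2}\le C\big(1+\log(t/s)\big)/\sqrt s.$$

The model's own next-token law on $y$ is $p_t(y)=\mathsf S(H_t^{(L)}[y](y_t))$. Apply Lemma 4.3 on $\mathcal G$, and then use Minkowski's inequality and (14). Since $\int_0^1(1+\log(1/\theta))\,\theta^{-3/4}d\theta<\infty$, we obtain
$$\|q_t-p_t(y)\|_{L^2}\le C/\sqrt t.$$
The law of $y_{\le n}$ has density at most $1/\mathbb P_w(\mathcal E)$ with respect to $\mathbb P_w|_{V^n}$. The chain rule, convexity in the mixture over $x$, and (3) now give
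$$\mathrm{KL}(Q\,\|\,\mathbb P_w|_{V^T})\le\log\frac1{\mathbb P_w(\mathcal E)}+\sum_{n\le t<T}\frac Ct\le Cu.$$
This is (b).

**Step 5: The final cache.** By (10) and (15), for $0<s\le T$,
$$\|\mu_s(y)-\pi\|_{L^2}\le\frac{C(1+u\lambda(s))}{\sqrt s}\le\frac{C(2+\log(T/s))}{\sqrt s}.$$
Substituting this into (4) at time $T$ proves (c). ∎

### A.3 Proof of the escape estimate (6)

We treat both examples together. In the two-token model, let $W_t$ come from auxiliary independent fair signs. Write $(z,\omega)=(Z_t,W_t)$, and let $\kappa/\sqrt t$ be the conditional mean of $a_{t+1}$. In both models, $0\le\kappa\le2z$ whenever $z\ge1$.

**Step 1: A one-step expansion.** Assume $z\ge1$. Since $z,|\omega|\le\sqrt t$, the increments $\Delta Z$ and $\Delta W$ have size at most $2/\sqrt t$. Their conditional moments are
$$\mathbb E\Delta Z=\frac{\kappa-z/2}t+O(t^{-3/2}),\qquad \mathbb E\Delta W=-\frac\omega{2t}+O(t^{-3/2}),$$
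$$\mathbb E(\Delta Z)^2=\frac1t+O\Big(\frac{z^2}{t^2}\Big),\quad \mathbb E(\Delta W)^2=\frac1t+O\Big(\frac{1+\omega^2}{t^2}\Big),\quad \mathbb E\,\Delta Z\Delta W=O\Big(\frac{z|\omega|}{t^2}\Big).$$
Let $U$ be a function on $[0,\infty)\times\mathbb R$ with bounded derivatives up to order three. Suppose that $z^2U_{zz}$, $z\omega U_{z\omega}$ and $\omega^2U_{\omega\omega}$ are also bounded. Taylor's formula gives
$$\mathbb E\,\Delta U=\frac{\mathcal LU}t+O(t^{-3/2}),\qquad\mathcal LU:=\Big(\kappa-\frac z2\Big)U_z-\frac\omega2U_\omega+\frac12(U_{zz}+U_{\omega\omega}).$$

For each model, we will give such a $U$ with three further properties:

- $0<U\le Ce^{-z/10}$;
- $U\ge1/2$ for $z\le1$;
- $\mathcal LU\le C/\log^2t$ for $z\ge1$ and large $t$.

These imply (6). Indeed, for a suitable $C'$ and large $n$, the process $U(Z_t,W_t)+C'/\log t$, $t\ge n$, is a nonnegative supermartingale when stopped at the first time $Z_t<1$. It starts at $O(1/\log n)$, because $Z_n=\sqrt n$. At the stopping time $Z_t\in[0,1)$, so its value is at least $1/2$. The maximal inequality then bounds the probability of stopping by $O(1/\log n)$.

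**Step 2: The position-free model.** Put $\phi(\omega)=\frac14e^{-\omega^2}$ and $U=\exp(-(z-\phi(\omega))/10)$. The derivative bounds and the first two properties are immediate. Direct calculation gives
$$\frac{10\,\mathcal LU}U=-\Big(\kappa-\frac z2\Big)+\frac{3\omega^2-1}4e^{-\omega^2}+\frac{1+\phi'(\omega)^2}{20}.$$
Let $\bar\omega=\min\{1,|\omega|\}$. We have $\omega^2e^{-\omega^2}\le\bar\omega$ and $e^{-\omega^2}\ge1-\bar\omega$, so the middle term is at most $\bar\omega-\frac14$. Since $|\phi'|\le\frac14$, the last term is at most $\frac1{16}$.

Suppose $1\le z\le40\operatorname{ll}(t)$. For large $t$, we have $\operatorname{ll}(\sqrt t/z)\ge\operatorname{ll}(t)/2$. Then (5) and $0\le\gamma\le1/640$ give
$$\kappa-\frac z2=\min\{z,|\omega|\}-\frac{\gamma z}{\operatorname{ll}(\sqrt t/z)}+O(z^3/t)\ge\bar\omega-\frac18-o(1).$$
Hence $10\,\mathcal LU/U\le-\frac1{16}+o(1)<0$.

If $z>40\operatorname{ll}(t)$, then $\kappa\ge0$ gives
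$$\mathcal LU\le Cze^{-z/10}\le Ce^{-z/20}\le C/\log^2t.$$

**Step 3: The model with positional encoding.** Take $U=e^{-z^2/2}$. Again only the third property needs checking. We have
$$\mathcal LU=\big(z^2-z\kappa-\tfrac12\big)U.$$
If $z\le3\sqrt{\operatorname{ll}(t)}$, then $\kappa=z+O(z^3/t)$, so $\mathcal LU<0$ for large $t$. Otherwise,
$$\mathcal LU\le z^2e^{-z^2/2}\le Ce^{-z^2/4}\le C/\log^2t.\qquad∎$$

### A.4 Proof of Lemma 5.1

**Step 1: Sensitivity to tokens.** For $x,z\in V^n$, let $\beta_\ell(j):=\|h_j^{(\ell)}(x)-h_j^{(\ell)}(z)\|$. Then $\beta_0(j)\le C\,\mathbf 1\{x_j\ne z_j\}$, and (2) gives $\beta_{\ell+1}\le C(I+\mathcal A)\beta_\ell$. The kernel bound preceding (1) yields
$$\frac1n\sum_{j\le n}\beta_\ell(j)=\mathcal A\beta_\ell(n)\le\frac Cn\sum_{j\le n}(n/j)^{1/4}\,\mathbf 1\{x_j\ne z_j\}.\tag{16}$$

**Step 2: Comparison with the limiting chain.** Couple $x\sim\mathbb P_w$ with a Markov chain $z$ that has kernel $K$ and starts at $w_1$, using a maximal coupling at each step. Any two rows of $K$ are within total variation $1-p_{\min}$. So for $j<n$,
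$$\mathbb P(x_{j+1}\ne z_{j+1})\le(1-p_{\min})\,\mathbb P(x_j\ne z_j)+Cu_n/\sqrt j.$$
It follows that $\mathbb P(x_j\ne z_j)\le Cu_n/\sqrt j$ for $j\le n$. By (2) and (16),
$$\mathbb E\,D(x_{\le n},z_{\le n})\le Cu_n/\sqrt n.$$

**Step 3: Concentration for the chain.** Generate $z_{j+1}$ from $z_j$ and an independent uniform variable $\xi_{j+1}$. Since $K\ge p_{\min}$, we can arrange that $z_{j+1}$ equals one fixed token whenever $\xi_{j+1}\le p_{\min}$. Resampling $\xi_i$ then changes only tokens at positions $i$ or later, and their number is bounded by a geometric variable with parameter $p_{\min}$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the mean squared changes under single resamplings. With (16), it gives, for every Lipschitz $\varphi$,
$$\operatorname{Var}\int\varphi\,d\nu_n^{(\ell)}(z)\le\frac{C\operatorname{Lip}(\varphi)^2}{n^2}\sum_{i\le n}(n/i)^{1/2}\le\frac{C\operatorname{Lip}(\varphi)^2}n.$$
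Apply this to the coordinates of $\partial_h^\alpha f_\ell(h,\cdot)$ for $\alpha\in\{0,1\}^d$. These are Lipschitz uniformly in $h\in\mathcal C_\ell$.

For smooth $g$, the fundamental theorem of calculus in each coordinate gives
$$\sup_{\mathcal C_\ell}|g|\le C\sum_{\alpha\in\{0,1\}^d}\int_{\mathcal C_\ell}|\partial^\alpha g|.$$
Therefore $\mathbb E\|\nu_n^{(\ell)}(z)-\mathbb E\nu_n^{(\ell)}(z)\|_*\le C/\sqrt n$.

Combining this with Step 2, the caches of $v$ and $v'$ both lie within expected distance $Cu_n/\sqrt n$ of the same deterministic measures. The triangle inequality proves the lemma. ∎
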